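\documentclass[11pt, reqno]{amsart}

\usepackage[a4paper,top=30mm,bottom=30mm,left=30mm,right=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[unicode=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\dd{\overline\nabla}
\def\GG{\mathcal{G}}
\def\Gkin{\mathcal{G}_{\mathrm{kin}}}
\def\Fmet{\mathcal{F}_{\mathrm{met}}}
\def\ZN{\mathcal{Z}^N}
\def\one{\mathbf{1}}
\def\Norm#1{\left\|#1\right\|}

\title[Graph limits of transportation networks without connectivity]{The dense graph limit for biological transportation networks without connectivity assumptions}
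\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the graph limit of the Hu--Cai energy for transportation networks with no connectivity assumption on the graphs. Alves and Haskovec proved Mosco convergence to a continuum energy under a uniform spectral gap. For metabolic exponents $\gamma>1$, and under an integrability condition on the reciprocal edge lengths, we show that the gap can be dropped once each energy is measured from its minimal value. The minimizers converge in measure even if the minimal values diverge. It follows that every limit of the energies themselves is the continuum energy plus a constant $\kappa\in[0,\infty]$, and each value of $\kappa$ occurs. For all $\gamma\ge1$ we replace the spectral gap in the theorem of Alves and Haskovec by a necessary and sufficient condition. The proofs rest on a weak-type estimate for acyclic flows that holds on every graph.
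\end{abstract}

\maketitle

\section{Introduction}

In this paper we remove the spectral gap hypothesis from the graph limit theorem of Alves and Haskovec~\cite{AH}, and we describe the limits that arise in its absence. The underlying model is due to Hu and Cai~\cite{HuCai}. Its data are a graph on the vertices $1,\dots,N$ with adjacency matrix $W^N$, edge lengths $L^N_{ij}>0$, and sources $S^N_i$ that add up to zero. The unknown is a symmetric matrix of rescaled conductivities $B_{ij}\ge0$. It determines pressures $P_i$ through the Kirchhoff law
\begin{equation}\label{eq:K}
 -\frac1{N^2}\sum_{j=1}^N W^N_{ij}B_{ij}(P_j-P_i)=S_i^N,\qquad i=1,\dots,N,
\end{equation}
and its energy is the sum of a pumping cost and a metabolic cost,
\begin{equation}\label{eq:FN}
 F^N[B]=\frac1{2N^2}\sum_{i,j=1}^N W^N_{ij}\Big(B_{ij}(P_j-P_i)^2+\frac1\gamma B_{ij}^\gamma (L^N_{ij})^{\gamma+1}\Big).
\end{equation}
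The energy is infinite when \eqref{eq:K} has no solution. We work in the convex range $\gamma\ge1$.

Alves and Haskovec first obtained the limit $N\to\infty$ for uniformly positive conductivities~\cite{AH0}. In \cite[Theorem~3.1]{AH} they used a dual formula for the pumping cost to treat all nonnegative conductivities, and proved that the integral version $\GG^N$ of \eqref{eq:FN} converges to a continuum energy $\GG$ in the sense of Mosco in $L^\gamma$. Their theorem concerns square integrable sources and graphs converging in $L^1$ to a $\{0,1\}$-valued graphon. It requires a constant $\lambda>0$, independent of $N$, such that
\begin{equation}\label{eq:gap}
 \sum_{i,j=1}^N W^N_{ij}(z_i-z_j)^2\ge\lambda N\sum_{i=1}^N z_i^2\qquad\text{whenever }\sum_{i=1}^N z_i=0 .
\end{equation}
Condition \eqref{eq:gap} forces every vertex to have degree of order $N$, so a single leaf violates it. Yet it cannot simply be deleted. For $\gamma>1$, attaching $o(N)$ leaves to a complete graph can change the limit, even with bounded sources and unit lengths (Example~\ref{ex:leaves}).

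Our main contribution is to show that poor connectivity affects the limit only through an additive constant. For $\gamma>1$, under an integrability condition on the reciprocal lengths, Theorem~\ref{thm:main} gives the $\Gamma$-convergence
\[
 \GG^N-\min\GG^N\ \longrightarrow\ \GG-\min\GG
\]
together with the convergence of minimizers, provided only that these minima are finite. Neither the graphs nor their limit need be connected, and $\min\GG^N$ may tend to infinity. Consequently the only possible limits of $\GG^N$ are the functionals $\GG+\kappa$ with $\kappa\in[0,\infty]$ (Corollary~\ref{cor:class}). Theorem~\ref{thm:criterion} gives, for every $\gamma\ge1$, a necessary and sufficient condition for Mosco convergence to $\GG$ in $L^\gamma$. It contains \cite[Theorem~3.1]{AH} as a special case. These results are new already for the graphons and sources of~\cite{AH}. We prove them for cut norm limits and integrable sources, since the arguments are the same.

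Our substitute for \eqref{eq:gap} is an estimate for flows without directed cycles: such a flow is small on most edges if its sources are small in $L^1$ (Lemma~\ref{lem:acyclic}). This is an analytic version of a fact from the theory of flow algorithms, that an acyclic integral flow of value $v$ in a simple graph with unit capacities uses $O(N\sqrt v)$ edges; see Galil and Yu~\cite{GY} and Karger and Levine~\cite{KL}. For the $\Gamma$-$\liminf$ inequality we insert in the dual formula of \cite{AH} the optimal pressure plus a perturbation, cut off along level sets. For the $\Gamma$-$\limsup$ inequality we add to the optimal flow a circulation that avoids the edges where energy concentrates.

A continuum limit of the model on planar grids was proved in~\cite{HKM}. On a fixed graph, the flux formulation and the description of the minimizer by a $p$-Laplace equation are known; see Alkhaled, Haskovec and Nik~\cite{AHN}. Other variational problems have been passed to graphon limits in \cite{BCD,HFE}, and flows on limit objects are studied in~\cite{LovFlows}. Our use of convergence in measure for gradients follows the $L^1$ theory of elliptic equations~\cite{B6}. The convergence with respect to varying measures is a variant of the one in~\cite{GTS}, and for biting convergence we refer to~\cite{BM}.

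Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:dual} relates the dual formula to flows, and Section~\ref{sec:acyclic} treats acyclic flows. The lower and upper bounds are proved in Sections~\ref{sec:liminf} and~\ref{sec:limsup}. Section~\ref{sec:cons} contains the remaining proofs and examples of sharpness. The Appendix collects the convergence lemmas.

\section{Notation}\label{sec:notation}

Let $\I:=[0,1]$, $\Omega:=\I\times\I$ and $\I^N_i:=[\frac{i-1}N,\frac iN)$. The sets $\I_i^N$ and $\I_i^N\times\I_j^N$ are called \emph{cells}, and a \emph{step function} is constant on each cell. We write $V^N$ for the space of step functions on $\I$, and $\ZN$ for averaging over cells. The index $N$ may run through any infinite subset of $\N$. We put $\dd\varphi(x,y):=\varphi(y)-\varphi(x)$ and
\[
 q:=\frac{2\gamma}{\gamma+1}\in[1,2),\qquad p:=\frac{2\gamma}{\gamma-1}\in(2,\infty)\quad\text{if }\gamma>1,
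\]
so that $\frac1p+\frac1q=1$ and $\frac1\gamma+\frac2p=1$.

We allow $W^N$ to be any symmetric matrix with nonnegative entries. The \emph{edges} are the pairs with $W^N_{ij}>0$. Let $w^N$, $\ell^N$ and $\sigma^N$ be the step functions with values $W^N_{ij}$, $L^N_{ij}$ and $NS^N_i$. The limiting data are symmetric functions $0\le w\in L^1(\Omega)$ and $0\le\ell\le1$, and a function $\sigma\in L^1(\I)$ of mean zero. We set
\[
 \d\mu^N:=\tfrac12 w^N\,\d x\,\d y,\qquad \d\mu:=\tfrac12 w\,\d x\,\d y,
\]
and identify functions on $\Omega$ that agree almost everywhere for the relevant measure. We use the cut norm in the form
\[
 \Norm{u}_\square:=\sup_{|\varphi|,|\psi|\le1}\Big|\iint_\Omega u(x,y)\varphi(x)\psi(y)\,\d x\,\d y\Big|.
\]

A \emph{kernel} is a symmetric nonnegative function on $\Omega$, and $L^r_+(\mu)$ is the set of kernels in $L^r(\mu)$. A \emph{flow} is an antisymmetric function $J\in L^1(\mu)$. Its source density is $\partial J(x):=-\int_\I J(x,y)w(x,y)\,\d y$, so that
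\begin{equation}\label{eq:parts}
 \int J\,\dd\varphi\,\d\mu=\int_\I\varphi\,\partial J\,\d x\qquad\text{for all }\varphi\in L^\infty(\I).
\end{equation}
The operator $\partial^N$ is defined in the same way with $w^N$.

Let $f^N$ and $f$ be real measurable functions on $\Omega$. We call $\{f^N\}$ \emph{uniformly integrable} if
\[
 \lim_{M\to\infty}\limsup_{N\to\infty}\int_{\{|f^N|>M\}}|f^N|\,\d\mu^N=0 .
\]
Equivalently, $\limsup_N\int|f^N|\,\d\mu^N<\infty$ and $\int_{F_N}|f^N|\,\d\mu^N\to0$ whenever $\mu^N(F_N)\to0$. We say that $f^N$ converges to $f$
\begin{itemize}[leftmargin=2em]
\item \emph{in measure}, if for each $\eps>0$ there is $h\in C(\Omega)$ such that $\mu\{|f-h|>\eps\}<\eps$ and $\mu^N\{|f^N-h|>\eps\}<\eps$ for all large $N$;
\item \emph{strongly in $L^r$}, $0<r<\infty$, if it converges in measure and $\{|f^N|^r\}$ is uniformly integrable;
\item \emph{weakly}, if $f\in L^1(\mu)$, $\{f^N\}$ is uniformly integrable, and $\int f^Nh\,\d\mu^N\to\int fh\,\d\mu$ for all $h\in C(\Omega)$;
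\item \emph{in the biting sense}, if $f^N\one_{\Omega\setminus F_N}\to f$ weakly for some sets $F_N$ with $\mu^N(F_N)\to0$.
\end{itemize}
These notions obey the usual rules, as explained in the Appendix. In particular, biting convergence follows from weak convergence, and also from convergence in measure to an integrable limit. Lemma~\ref{lem:compare} compares them with the notions used in~\cite{AH}.

\section{Assumptions and main results}\label{sec:main}

We assume throughout that
\begin{gather}
 \Norm{w^N-w}_\square\to0\quad\text{and}\quad\mu(\Omega)>0,\tag{A1}\label{A1}\\
 \sigma^N\to\sigma\quad\text{in }L^1(\I),\tag{A2}\label{A2}\\
 0<\ell^N\le1\quad\text{and}\quad\ell^N\to\ell\ \text{ in measure}.\tag{A3}\label{A3}
\end{gather}
Every sequence of simple graphs with edge density bounded below satisfies \eqref{A1} after relabelling and passing to a subsequence~\cite{Lov}. Where stated, and only for $\gamma>1$, we also assume that
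\begin{equation}\tag{A4}\label{A4}
 a^N:=(\ell^N)^{-\frac{\gamma+1}{\gamma-1}}\quad\text{is uniformly integrable}.
\end{equation}
This holds, for instance, if the lengths are bounded below.

Following \cite{AH}, we define $\GG:=\Gkin+\Fmet$ on $L^1_+(\mu)$ by
\begin{equation}\label{eq:G}
\begin{aligned}
 \Gkin[b]&:=\sup_{\varphi\in L^\infty(\I)}\Big\{2\int_\I\sigma\varphi\,\d x-\int b\,(\dd\varphi)^2\,\d\mu\Big\},\\
 \Fmet[b]&:=\frac1\gamma\int b^\gamma\ell^{\gamma+1}\,\d\mu .
\end{aligned}
\end{equation}
By dominated convergence, the supremum may be restricted to $C(\I)$. The functional $\GG^N=\Gkin^N+\Fmet^N$ on $L^1_+(\mu^N)$ is defined by the same formulas with $\sigma^N,\mu^N,\ell^N$ and $\varphi\in V^N$. It equals $F^N[B]$ at the step kernel with values $B_{ij}$; see \cite[Section~5]{AH}. Let
\[
 m:=\inf\GG,\qquad m_N:=\inf\GG^N .
\]
The number $m_N$ is finite exactly when the sources add up to zero on each connected component of the graph.

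\begin{theorem}\label{thm:main}
Let $\gamma>1$, assume \eqref{A1}--\eqref{A4}, and suppose that $m$ and each $m_N$ are finite. Then $\GG$ and $\GG^N$ have unique minimizers $b_*$ and $b_*^N$, and the following statements hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.3em]
\item If $b^N\in L^1_+(\mu^N)$ converges to $b\in L^1_+(\mu)$ in the biting sense, then
\[
 \GG[b]-m\le\liminf_{N\to\infty}\big(\GG^N[b^N]-m_N\big).
\]
\item For each $b\in L^1_+(\mu)$ with $\Fmet[b]<\infty$ there are step kernels $b^N\to b$ in measure such that $(\ell^N)^{\gamma+1}|b^N-b_*^N|^\gamma$ is uniformly integrable and
\[
 \GG[b]-m=\lim_{N\to\infty}\big(\GG^N[b^N]-m_N\big).
\]
\item If $\GG^N[b^N]-m_N$ is bounded, then a subsequence of $\{b^N\}$ converges in the biting sense. If $\GG^N[b^N]-m_N\to0$, then $b^N\to b_*$ in measure.
\item If $w^N\le1$ for all $N$, then $\ell^Nb_*^N\to\ell b_*$ strongly in $L^s$ for $0<s<(\gamma+1)/4$.
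\end{enumerate}
\end{theorem}

No bound on the sequence $\{m_N\}$ is assumed. The number $(\gamma+1)/4$ cannot be increased (Example~\ref{ex:path}). The theorem fails for $\gamma=1$, and it fails if \eqref{A4} is weakened to an $L^1$ bound (Example~\ref{ex:matching}).

We say that $\GG^N$ \emph{Mosco converges in $L^r$} to a functional $\mathcal H$ if $\mathcal H[b]\le\liminf_N\GG^N[b^N]$ whenever kernels $b^N$ converge weakly to $b$, and if each $b\in L^r_+(\mu)$ is the strong $L^r$ limit of step kernels with $\GG^N[b^N]\to\mathcal H[b]$.

\begin{theorem}\label{thm:criterion}
Let $\gamma\ge1$ and assume \eqref{A1}--\eqref{A3}.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.3em]
\item If kernels $b^N$ converge weakly to $b$, then $\GG[b]\le\liminf_N\GG^N[b^N]$.
\item The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item There are step flows $Y^N$, with $\partial^NY^N=\sigma^N$ for all large $N$, such that $\{|Y^N|^q\}$ is uniformly integrable.
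\item $\GG$ is finite somewhere on $L^\gamma_+(\mu)$, and $\GG^N$ Mosco converges to $\GG$ in $L^\gamma$.
\item There is a sequence of kernels such that $\{(b^N)^\gamma\}$ is uniformly integrable and $\limsup_N\GG^N[b^N]<\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

If $\GG\equiv\infty$ on $L^\gamma_+(\mu)$, Mosco convergence follows from (i) alone. Thus the theorem decides every case. The two theorems together identify all possible limits.

\begin{corollary}\label{cor:class}
Assume \eqref{A1}--\eqref{A3}, and also \eqref{A4} if $\gamma>1$. Every subsequence of $\{\GG^N\}$ has a further subsequence that Mosco converges in $L^1$ to $\GG+\kappa$ for a constant $\kappa\in[0,\infty]$. If $\gamma>1$ and $m<\infty$, then $\kappa=\lim m_N-m$ along that subsequence. If $\gamma=1$, one can take $\kappa\in\{0,\infty\}$.
\end{corollary}

Condition (a) involves only the graphs and the sources. It becomes a condition on the degrees $d^N(x):=\int_\I w^N(x,y)\,\d y$ when the \emph{normalized} Laplacians have a spectral gap, which allows vertices of small degree.

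\begin{proposition}\label{prop:degree}
Suppose that $d^N>0$ and that, for some $\lambda\in(0,1]$ and all $N$,
\begin{equation}\label{eq:normgap}
 \int(\dd\varphi)^2\,\d\mu^N\ge\lambda\min_{c\in\R}\int_\I(\varphi-c)^2d^N\,\d x\qquad\text{for all }\varphi\in V^N.
\end{equation}
If $\gamma=1$, suppose also that $w^N(x,y)\le Cd^N(x)d^N(y)$ with $C$ independent of $N$. Then condition {\rm(a)} holds if and only if
\begin{equation}\label{eq:degree}
 \lim_{M\to\infty}\limsup_{N\to\infty}\int_{\{|\sigma^N|>Md^N\}}|\sigma^N|^q(d^N)^{1-q}\,\d x=0 .
\end{equation}
\end{proposition}

In Remark~\ref{rem:AH} we recover \cite[Theorem~3.1]{AH} from these results, for all integrable sources.

\section{Flows and the dual formulation}\label{sec:dual}

We begin with Thomson's principle. We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

\begin{lemma}\label{lem:thomson}
Let $b\in L^1_+(\mu)$. Every flow with $\partial J=\sigma$ satisfies $\Gkin[b]\le\int J^2/b\,\d\mu$. If $\Gkin[b]<\infty$, then equality holds for some such flow. The same is true for $\Gkin^N$, step kernels and step flows.
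\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq:parts} and $2J\dd\varphi-b(\dd\varphi)^2\le J^2/b$. Suppose $T:=\Gkin[b]<\infty$. Scaling $\varphi$ in \eqref{eq:G} gives $(\int\sigma\varphi)^2\le T\int b(\dd\varphi)^2\d\mu$. By the Riesz theorem, there is an antisymmetric $u$ in the $L^2(b\mu)$ closure of the functions $\dd\varphi$ such that $\int bu^2\,\d\mu\le T$ and $\int bu\,\dd\varphi\,\d\mu=\int\sigma\varphi$ for all $\varphi$. Take $J=bu$. In the discrete case $u$ is a step function.
\end{proof}

We call this flow \emph{optimal for $b$}. Since $\ell\le1$, the lemma gives
\begin{equation}\label{eq:flowcost}
 \GG\big[|J|^{2/(\gamma+1)}\big]\le\frac2q\int|J|^q\,\d\mu\qquad\text{if }\partial J=\sigma .
\end{equation}
In the other direction, if $\int J^2/b\,\d\mu<\infty$, then H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \int_F|J|^q\,\d\mu\le\Big(\int\frac{J^2}b\,\d\mu\Big)^{\frac\gamma{\gamma+1}}\Big(\int_Fb^\gamma\,\d\mu\Big)^{\frac1{\gamma+1}}\qquad\text{for }F\subset\Omega.
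\end{equation}
Both inequalities also hold at level $N$. Moreover, for $b\in L^1_+(\mu^N)$ and each union of cells $F$,
\begin{equation}\label{eq:jensen}
 \Gkin^N[\ZN b]=\Gkin^N[b],\qquad\int_F(\ZN b)^\gamma\,\d\mu^N\le\int_Fb^\gamma\,\d\mu^N .
\end{equation}

Because we allow weighted graphs, the lengths can be absorbed into the weights.

\begin{lemma}\label{lem:unit}
It suffices to prove Theorem~\ref{thm:main}, apart from {\rm(iv)}, for $\ell^N=\ell=1$.
\end{lemma}

\begin{proof}
By \eqref{A3}, \eqref{A4} and Fatou's lemma, $a:=\ell^{-(\gamma+1)/(\gamma-1)}$ lies in $L^1(\mu)$, and $a^N\to a$ strongly in $L^1$. By Lemma~\ref{lem:calc}(c), the weights $a^Nw^N$ and $aw$ satisfy \eqref{A1}. Their measures are $\hat\mu^N=a^N\mu^N$ and $\hat\mu=a\mu$. Since $a^N\ge1$,
\[
 \mu^N(F)\le\hat\mu^N(F)\le M\mu^N(F)+\int_{\{a^N>M\}}a^N\,\d\mu^N ,
\]
and likewise in the limit. Hence the two families of measures define the same convergence in measure, and $\mu^N(F_N)\to0$ if and only if $\hat\mu^N(F_N)\to0$. Write $b=a^N\hat b$ at level $N$, and $b=a\hat b$ in the limit. Then
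\[
 b\,\d\mu^N=\hat b\,\d\hat\mu^N,\qquad(\ell^N)^{\gamma+1}|b|^\gamma\,\d\mu^N=|\hat b|^\gamma\,\d\hat\mu^N,
\]
and likewise in the limit. The substitution therefore turns the energies into those of the new weights with unit lengths. It preserves convergence in measure, biting convergence, and the uniform integrability in (ii).
\end{proof}

For $\gamma>1$, $c\ge0$ and $t,h\in\R$, put
\[
 \Theta(c,t):=\frac{c^\gamma}\gamma-ct^2+\frac2p|t|^p,\qquad
 \Lambda(t,h):=\frac2p|t+h|^p-\frac2p|t|^p-2|t|^{p-2}th .
\]
By Young's inequality $\Theta\ge0$, with equality only for $c=|t|^{p-2}$. Young's inequality and Taylor's formula also give a constant $C=C(\gamma)$ with
\begin{equation}\label{eq:growth}
 \Theta(c,t)\ge\frac{c^\gamma}{2\gamma}-C|t|^p,\qquad0\le\Lambda(t,h)\le C\big(|t|^{p-2}h^2+|h|^p\big).
\end{equation}
The next lemma expresses $\GG-m$ in a form in which neither $m$ nor $\sigma$ appears. Let $\mathcal E$ be the closure of $\{\dd\varphi:\varphi\in C(\I)\}$ in $L^p(\mu)$.

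\begin{lemma}\label{lem:excess}
Let $\gamma>1$, $\ell=1$ and $m<\infty$. There is a unique $g\in\mathcal E$ such that $J_*:=|g|^{p-2}g$ satisfies $\partial J_*=\sigma$. The unique minimizer of $\GG$ is $b_*=|g|^{p-2}$, and $m=\frac2q\int|g|^p\,\d\mu$. For every $b\in L^1_+(\mu)$,
\begin{equation}\label{eq:excess}
 \GG[b]-m=\sup_{\varphi\in C(\I)}\int\Big(\Theta(b,g+\dd\varphi)-\Lambda(g,\dd\varphi)\Big)\,\d\mu .
\end{equation}
If $\ell^N=1$ and $m_N<\infty$, the same holds at level $N$ with $V^N$ in place of $C(\I)$. We denote the corresponding objects by $g^N=\dd P^N$, $J_*^N$ and $b_*^N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:thomson} and \eqref{eq:holder}, some flow $J\in L^q(\mu)$ has $\partial J=\sigma$. Hence $\dd\varphi\mapsto\int\sigma\varphi$ extends to a bounded linear functional $\mathfrak S$ on $\mathcal E$. The strictly concave functional $t\mapsto2\mathfrak S[t]-\frac2p\int|t|^p\d\mu$ has a unique critical point $g\in\mathcal E$, its maximizer. The Euler--Lagrange equation reads $\int J_*h\,\d\mu=\mathfrak S[h]$ for $h\in\mathcal E$, which is equivalent to $\partial J_*=\sigma$. The maximal value is $m':=\frac2q\int|g|^p\d\mu$.

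We first prove \eqref{eq:excess} with $m'$ in place of $m$. If $b\notin L^\gamma(\mu)$, both sides are infinite by \eqref{eq:growth}. Otherwise $t\mapsto2\mathfrak S[t]-\int bt^2\d\mu$ is continuous on $\mathcal E$, so $\Gkin[b]$ is its supremum over the dense set of all $t=g+h$ with $h=\dd\varphi$. The Euler--Lagrange equation gives
\[
 2\mathfrak S[g+h]-\int b(g+h)^2\d\mu+\frac1\gamma\int b^\gamma\d\mu-m'=\int\big(\Theta(b,g+h)-\Lambda(g,h)\big)\d\mu,
\]
which is the claim. Taking $\varphi=0$ yields $\GG[b]\ge m'+\int\Theta(b,g)\,\d\mu$, while \eqref{eq:flowcost} with $J=J_*$ yields $\GG[b_*]\le m'$. So $m=m'$ and $b_*$ is the only minimizer. The discrete proof is the same, using \eqref{eq:jensen} to obtain the initial flow.
\end{proof}

\section{Acyclic flows}\label{sec:acyclic}

For $\eta>0$, let $\omega_N(\eta)$ be the supremum of $\mu^N(\bigcup_kA_k\times B_k)$ over finite families of measurable subsets of $\I$ such that the $A_k$ are pairwise disjoint, the $B_k$ are pairwise disjoint, and $|A_k|\le\eta$ for all $k$.

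\begin{lemma}\label{lem:omega}
If $\eta_N\to0$, then $\omega_N(\eta_N)\to0$. If $w^N\le1$, then $\omega_N(\eta)\le\eta/2$.
\end{lemma}

\begin{proof}
The set $\Delta=\bigcup_kA_k\times B_k$ has Lebesgue measure at most $\eta$, which gives the second claim. If $\epsilon_k$ are independent uniform random signs, then $\one_\Delta(x,y)$ is the expectation of $(\sum_k\epsilon_k\one_{A_k}(x))(\sum_k\epsilon_k\one_{B_k}(y))$. Both factors are bounded by $1$, so
\[
 \mu^N(\Delta)\le\sup_{|F|\le\eta}\mu(F)+\tfrac12\Norm{w^N-w}_\square .
\]
The first claim follows because $w$ is integrable.
\end{proof}

A step flow $D$ is \emph{acyclic} if there is $v\in V^N$ such that $\dd v>0$ on every edge where $D>0$. Equivalently, the edges with $D_{ij}>0$ contain no directed cycle. Let $U\subset\I$ be a measurable set with $v(x)\le v(y)$ for all $x\notin U$ and $y\in U$. Then $D\,\dd\one_U\ge0$ on the edges. Since $\partial^ND$ has mean zero, \eqref{eq:parts} gives
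\begin{equation}\label{eq:cut}
 \int|D|\,|\dd\one_U|\,\d\mu^N=\int_U\partial^ND\,\d x\le\frac12\Norm{\partial^ND}_{L^1(\I)} .
\end{equation}

\begin{lemma}\label{lem:acyclic}
Let $D$ be an acyclic step flow and $\delta:=\Norm{\partial^ND}_{L^1(\I)}$. For $t>0$ and $k\in\N$,
\begin{equation}\label{eq:weaktype}
 \mu^N\{|D|>t\}\le\omega_N(1/k)+\frac{(k-1)\delta}{2t}.
\end{equation}
In particular, acyclic step flows with $\partial^ND^N\to0$ in $L^1(\I)$ converge to zero in measure. If $w^N\le1$, then $\mu^N\{|D|>t\}\le\sqrt{\delta/t}$.
\end{lemma}

\begin{proof}
Arrange the cells of $\I$ in order of increasing $v$. Splitting cells where necessary, divide $\I$ in this order into sets $A_1,\dots,A_k$ of measure $1/k$. Inequality \eqref{eq:cut} applies to $U_j:=A_{j+1}\cup\dots\cup A_k$ for $1\le j<k$. Every pair $(x,y)$ outside $\Delta:=\bigcup_jA_j\times A_j$ is separated by some $U_j$. Hence $\int_{\Omega\setminus\Delta}|D|\,\d\mu^N\le(k-1)\delta/2$, and Markov's inequality gives \eqref{eq:weaktype}.

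For the second claim, choose $k_N\to\infty$ with $k_N\Norm{\partial^ND^N}_{L^1}\to0$ and use Lemma~\ref{lem:omega}. For the last, take $k=\lceil\sqrt{t/\delta}\,\rceil$, or let $k\to\infty$ if $\delta=0$.
\end{proof}

The first application corrects a small error in the sources of a flow, using only edges that the flow already occupies.

\begin{lemma}\label{lem:correct}
Let $K^N$ be step flows such that $\{|K^N|^q\}$ is uniformly integrable and $\partial^NK^N\to0$ in $L^1(\I)$. Then there are step flows $D^N\to0$ strongly in $L^q$ with
\[
 \partial^ND^N=\partial^NK^N,\qquad|D^N|\le|K^N| .
\]
\end{lemma}

\begin{proof}
The step flows satisfying the two displayed conditions form a nonempty compact set. Let $D^N$ minimize $\int|D|\,\d\mu^N$ on it. Suppose that $D^N_{ij}>0$ along a directed cycle of edges. Subtract $\eps/W^N_{ij}$ from each of these entries and adjust $D^N_{ji}$ by antisymmetry. For small $\eps>0$ this preserves both conditions and lowers the integral, a contradiction. So $D^N$ is acyclic and tends to zero in measure by Lemma~\ref{lem:acyclic}. The bound $|D^N|\le|K^N|$ gives uniform integrability.
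\end{proof}

The second application concerns the optimal flows. They may be unbounded in $L^1$, but only because of edges with both endpoints in a negligible set of vertices.

\begin{lemma}\label{lem:optimal}
Under the hypotheses of Theorem~\ref{thm:main} with unit lengths, $g^N\to g$ in measure. Moreover, there are unions of cells $H_N\subset\I$ such that
\begin{equation}\label{eq:heavy}
 \mu^N\big((\I\setminus H_N)\times\I\big)\to0,\qquad\sup_N\int_{H_N\times\I}|g^N|^{p-1}\,\d\mu^N<\infty .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:calc}(a), there are $\psi^N\in V^N$ with $\dd\psi^N\to g$ strongly in $L^p$. Set
\[
 \tilde J^N:=|\dd\psi^N|^{p-2}\dd\psi^N,\qquad D^N:=J_*^N-\tilde J^N,\qquad v^N:=P^N-\psi^N .
\]
Then $\tilde J^N\to J_*$ strongly in $L^q$. By Lemma~\ref{lem:calc}(c) and \eqref{A2},
\[
 \delta_N:=\Norm{\partial^ND^N}_{L^1(\I)}=\|\sigma^N-\partial^N\tilde J^N\|_{L^1(\I)}\to0 .
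\]
Since $t\mapsto|t|^{p-2}t$ is strictly increasing, $D^N$ has the sign of $\dd v^N$ and is acyclic. Lemma~\ref{lem:acyclic} gives $J_*^N\to J_*$ in measure. It follows that $g^N\to g$ and $\dd v^N\to0$ in measure.

Put $\eta_N:=\delta_N+1/N$ and $A_k:=\{k\le v^N<k+1\}$ for $k\in\mathbb Z$. Call $k$ \emph{heavy} if $|A_k|>\eta_N$, and let $H_N$ be the union of the $A_k$ with $k$ heavy. If $x\in A_k$ and $|\dd v^N(x,y)|<1$, then $y\in A_{k-1}\cup A_k\cup A_{k+1}$. Therefore
\[
 \mu^N\big((\I\setminus H_N)\times\I\big)\le\mu^N\{|\dd v^N|\ge1\}+3\omega_N(\eta_N)\to0 .
\]
If $x\in A_k$ and $|\dd v^N(x,y)|\ge1$, then $x$ and $y$ are separated by $\{v^N\ge k\}$ or by $\{v^N\ge k+1\}$. There are at most $1/\eta_N$ heavy indices, so \eqref{eq:cut} gives
\[
 \int_{(H_N\times\I)\cap\{|\dd v^N|\ge1\}}|D^N|\,\d\mu^N\le\frac{\delta_N}{\eta_N}\le1 .
\]
On this set we use $|g^N|^{p-1}\le|\dd\psi^N|^{p-1}+|D^N|$. On the rest of $H_N\times\I$ we have $|g^N|\le|\dd\psi^N|+1$. Since $\dd\psi^N$ is bounded in $L^p(\mu^N)$, \eqref{eq:heavy} follows.
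\end{proof}

By Lemma~\ref{lem:calc}(b), in the situation of Lemma~\ref{lem:optimal} we can fix symmetric unions of cells $E_N=\{|g^N|>M_N\}\subset\Omega$ such that
\begin{equation}\label{eq:EN}
 \mu^N(E_N)\to0,\qquad g^N\one_{\Omega\setminus E_N}\to g\quad\text{strongly in }L^p .
\end{equation}
Lemma~\ref{lem:excess} then shows that these edges account for the discrepancy between the minimal energies:
\begin{equation}\label{eq:defect}
 m_N=m+\frac2q\int_{E_N}|g^N|^p\,\d\mu^N+o(1).
\end{equation}

\section{Proof of the \texorpdfstring{$\Gamma$}{Gamma}-liminf inequalities}\label{sec:liminf}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(i)}]
By Lemma~\ref{lem:unit} we take unit lengths, and Lemma~\ref{lem:excess} provides the minimizers. Fix $\varphi\in C(\I)$ and set
\[
 h^N:=\dd\big(\one_{H_N}\ZN\varphi\big).
\]
The discrete version of \eqref{eq:excess} gives
\begin{equation}\label{eq:lower}
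 \GG^N[b^N]-m_N\ge\int\Theta(b^N,g^N+h^N)\,\d\mu^N-\int\Lambda(g^N,h^N)\,\d\mu^N .
\end{equation}
The functions $h^N$ are uniformly bounded. They equal $\dd\ZN\varphi$ on $H_N\times H_N$, so $h^N\to\dd\varphi$ in measure by \eqref{eq:heavy}. They vanish outside $(H_N\times\I)\cup(\I\times H_N)$. By \eqref{eq:growth}, \eqref{eq:heavy} and symmetry, $\Lambda(g^N,h^N)$ is therefore bounded in $L^{(p-1)/(p-2)}(\mu^N)$, and so it is uniformly integrable. Vitali's theorem gives
\[
 \int\Lambda(g^N,h^N)\,\d\mu^N\to\int\Lambda(g,\dd\varphi)\,\d\mu .
\]
Applying Lemma~\ref{lem:lsc} with $\Psi=\Theta$ to the first integral in \eqref{eq:lower}, we obtain
\[
 \liminf_{N\to\infty}\big(\GG^N[b^N]-m_N\big)\ge\int\Big(\Theta(b,g+\dd\varphi)-\Lambda(g,\dd\varphi)\Big)\,\d\mu .
\]
By \eqref{eq:excess}, the supremum of the right-hand side over $\varphi$ is $\GG[b]-m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}{\rm(i)}]
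This is the argument of \cite[Section~6]{AH}. For $\varphi\in C(\I)$, use $\ZN\varphi$ as a test function for $\Gkin^N[b^N]$. By \eqref{A2} and Lemma~\ref{lem:calc}(d),
\[
 \liminf_{N\to\infty}\Gkin^N[b^N]\ge2\int_\I\sigma\varphi\,\d x-\int b(\dd\varphi)^2\,\d\mu .
\]
The supremum over $\varphi$ is $\Gkin[b]$. For the metabolic term, apply Lemma~\ref{lem:lsc} with $\Psi(c,t)=c^\gamma|t|^{\gamma+1}$ and $t^N=\ell^N$.
\end{proof}

\section{Proof of the \texorpdfstring{$\Gamma$}{Gamma}-limsup inequalities}\label{sec:limsup}

In both theorems we approximate a flow first and then choose conductivities for it.

\begin{lemma}\label{lem:cond}
Let $b\in L^\gamma_+(\mu)$, let $J$ be a flow with $\int J^2/b\,\d\mu<\infty$, and let step flows $J^N$ converge to $J$ strongly in $L^q$. Then there are step kernels $c^N\to b$ strongly in $L^\gamma$ with
\[
 \limsup_{N\to\infty}\int\frac{(J^N)^2}{c^N}\,\d\mu^N\le\int\frac{J^2}b\,\d\mu,\qquad\Fmet^N[c^N]\to\Fmet[b].
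\]
\end{lemma}

\begin{proof}
Choose step kernels $e^N\to b$ strongly in $L^\gamma$ and step flows $u^N\to J/\sqrt b$ strongly in $L^2$. Since $\frac1{2\gamma}+\frac12=\frac1q$, the flows $R^N:=J^N-\sqrt{e^N}u^N$ tend to zero strongly in $L^q$. Thus
\[
 c^N:=e^N+|R^N|^{2/(\gamma+1)}\to b\qquad\text{strongly in }L^\gamma .
\]
The Cauchy--Schwarz inequality gives $(J^N)^2\le c^N\big((u^N)^2+|R^N|^q\big)$, which proves the first claim. The second follows from \eqref{A3} and Vitali's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(ii)}]
We take unit lengths, so $b\in L^\gamma_+(\mu)$. With $E_N$ as in \eqref{eq:EN}, we shall set
\[
 b^N:=b_*^N\one_{E_N}+c^N\one_{\Omega\setminus E_N}
\]
for suitable step kernels $c^N\to b$ strongly in $L^\gamma$. For any such choice, $b^N\to b$ in measure. Also $|b^N-b_*^N|^\gamma$ is uniformly integrable, by \eqref{eq:EN} and the identity $(b_*^N)^\gamma=|g^N|^p$. In view of (i), it remains to arrange the upper bound, and we may assume $\GG[b]<\infty$.

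Let $J$ be optimal for $b$. By \eqref{eq:holder}, $K:=J-J_*$ lies in $L^q(\mu)$, and $\partial K=0$. Take step flows converging to $K$ strongly in $L^q$ and set them to zero on $E_N$. The resulting flows $K^N$ still converge to $K$ strongly in $L^q$, so $\partial^NK^N\to0$ in $L^1(\I)$ by Lemma~\ref{lem:calc}(c). Let $D^N$ be given by Lemma~\ref{lem:correct}, and put
\[
 J^N:=J_*^N+K^N-D^N .
\]
Then $\partial^NJ^N=\sigma^N$. Since $|D^N|\le|K^N|$, we have $J^N=J_*^N$ on $E_N$. By \eqref{eq:EN}, the flows $J^N\one_{\Omega\setminus E_N}$ converge to $J_*+K=J$ strongly in $L^q$. Let $c^N$ be the kernels that Lemma~\ref{lem:cond} associates with them. Lemma~\ref{lem:thomson} yields
\begin{align*}
 \GG^N[b^N]&\le\frac2q\int_{E_N}|g^N|^p\,\d\mu^N+\int_{\Omega\setminus E_N}\Big(\frac{(J^N)^2}{c^N}+\frac{(c^N)^\gamma}\gamma\Big)\d\mu^N\\
 &\le\frac2q\int_{E_N}|g^N|^p\,\d\mu^N+\GG[b]+o(1).
\end{align*}
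Subtracting \eqref{eq:defect} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}{\rm(ii)}]
Assume (a). The kernels $|Y^N|^{2/(\gamma+1)}$ have uniformly integrable $\gamma$-th powers, and their energies are bounded for large $N$ by \eqref{eq:flowcost}. By Lemma~\ref{lem:calc}(e), a subsequence converges weakly. The limit lies in $L^\gamma_+(\mu)$ by Lemma~\ref{lem:lsc}, and it has finite energy by part (i).

Now let $b\in L^\gamma_+(\mu)$. If $\GG[b]=\infty$, then by (i) any step kernels converging to $b$ strongly in $L^\gamma$ form a recovery sequence. Otherwise let $J$ be optimal for $b$. By \eqref{eq:holder} we can choose step flows $\tilde J^N\to J$ strongly in $L^q$. By \eqref{A2} and Lemma~\ref{lem:calc}(c), Lemma~\ref{lem:correct} applies to $K^N:=Y^N-\tilde J^N$. The flows $J^N:=\tilde J^N+D^N$ satisfy $\partial^NJ^N=\sigma^N$ for large $N$ and converge to $J$ strongly in $L^q$. Lemmas~\ref{lem:cond} and~\ref{lem:thomson} give step kernels $c^N\to b$ strongly in $L^\gamma$ with $\limsup_N\GG^N[c^N]\le\GG[b]$. Together with (i), this proves (b).

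Clearly (b) implies (c). Assume (c), and for large $N$ let $Y^N$ be optimal for $\ZN b^N$. By \eqref{eq:holder} and \eqref{eq:jensen}, for every union of cells $F$,
\[
 \int_F|Y^N|^q\,\d\mu^N\le C\Big(\int_F(b^N)^\gamma\,\d\mu^N\Big)^{1/(\gamma+1)}.
\]
Taking $F=\Omega$ shows that $\mu^N\{|Y^N|>M\}\le C'M^{-q}$. Taking $F=\{|Y^N|>M\}$ then gives (a).
\end{proof}

\section{Consequences and examples}\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(iii)} and {\rm(iv)}]
For (iii) we take unit lengths. The choice $\varphi=0$ in \eqref{eq:excess} gives
\[
 \int\Theta(b^N,g^N)\,\d\mu^N\le\GG^N[b^N]-m_N .
\]
If the right-hand side is bounded, then $b^N\one_{\Omega\setminus E_N}$ is bounded in $L^\gamma(\mu^N)$ by \eqref{eq:growth} and \eqref{eq:EN}, and Lemma~\ref{lem:calc}(e) applies. Suppose that it tends to zero. For $M,\eps>0$, the function $\Theta$ has a positive infimum on the set where $|t|\le M$ and $|c-|t|^{p-2}|\ge\eps$. Since $g^N\to g$ in measure, it follows that $b^N-|g^N|^{p-2}\to0$ in measure. Hence $b^N\to b_*$ in measure.

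For (iv) we return to the original lengths. By Lemmas~\ref{lem:unit} and~\ref{lem:excess}, $b_*^N=a^N|\dd P^N|^{p-2}$, and the flow $Q^N:=b_*^N\dd P^N$ satisfies $\partial^NQ^N=\sigma^N$. This flow is acyclic, and $\ell^Nb_*^N=|Q^N|^{2/(\gamma+1)}$. By Lemma~\ref{lem:acyclic},
\[
 \mu^N\{\ell^Nb_*^N>t\}\le\Norm{\sigma^N}_{L^1(\I)}^{1/2}\,t^{-(\gamma+1)/4}.
\]
Thus $(\ell^Nb_*^N)^s$ is uniformly integrable for $s<(\gamma+1)/4$. Convergence in measure follows from (iii) and \eqref{A3}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Once the lower bound is known, any strongly convergent sequence of step kernels is a recovery sequence at a point where the limit functional is infinite.

Let $\gamma=1$. If condition (c) holds along some further subsequence, Theorem~\ref{thm:criterion} gives the claim with $\kappa=0$. Otherwise $\GG^N[b^N]\to\infty$ for every weakly convergent sequence, and the claim holds with $\kappa=\infty$.

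Let $\gamma>1$. If $m=\infty$, use Theorem~\ref{thm:criterion}(i). Otherwise pass to a subsequence with $m_N-m\to\kappa\in[-m,\infty]$. The case $\kappa=\infty$ is immediate. If $\kappa<\infty$, Theorem~\ref{thm:main} applies for large $N$, and its part (i) gives the lower bound. By H\"older's inequality,
\[
 \int_Fb\,\d\mu^N\le\big(\gamma\Fmet^N[b]\big)^{1/\gamma}\Big(\int_Fa^N\,\d\mu^N\Big)^{1-1/\gamma},
\]
so sequences of bounded energy are uniformly integrable. Hence the sequences in Theorem~\ref{thm:main}(ii) converge strongly in $L^1$ when $\GG[b]<\infty$. The same is true of $b_*^N$, so Theorem~\ref{thm:criterion}(i) gives $\kappa\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Put $f^N:=\sigma^N/d^N$, and let $\Norm{\cdot}_r$ be the norm of $L^r(d^N\d x)$ on $V^N$. The integral in \eqref{eq:degree} equals $\|f^N\one_{\{|f^N|>M\}}\|_q^q$.

Assume (a). Then $f^N(x)$ is the average of $-Y^N(x,\cdot)$ for the probability measure $w^N(x,y)\,\d y/d^N(x)$. Jensen's inequality gives
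\[
 \|f^N\one_{\{|f^N|>M\}}\|_q^q\le2^q\|(|f^N|-M/2)_+\|_q^q\le2^{q+1}\int(|Y^N|-M/2)_+^q\,\d\mu^N,
\]
and \eqref{eq:degree} follows.

Conversely, define $\mathsf Pf(x):=d^N(x)^{-1}\int_\I w^N(x,y)f(y)\,\d y$ on $V^N$. Let $\mathsf Q:=(\mathrm{Id}+\mathsf P)/2$, and let $\Pi f$ be the mean of $f$ for the measure $d^N\d x$. The operator $\mathsf P$ is self-adjoint on $L^2$ and is a contraction on each $L^r$. The left-hand side of \eqref{eq:normgap} is the quadratic form of $\mathrm{Id}-\mathsf P$. Hence $\mathsf Q^n-\Pi$ has norm at most $(1-\lambda/2)^n$ on $L^2$, and at most $2$ on $L^1$. By Riesz--Thorin interpolation,
\[
 \mathsf R:=\frac12\sum_{n\ge0}(\mathsf Q^n-\Pi)=(\mathrm{Id}-\mathsf P)^{-1}(\mathrm{Id}-\Pi)
\]
is bounded on $L^r$ for each $r\in(1,2]$, uniformly in $N$. If $\gamma=1$, the additional hypothesis makes $\mathsf P:L^1\to L^\infty$ uniformly bounded. Then $\mathsf R=\mathrm{Id}-\Pi+\mathsf R\mathsf P$ is uniformly bounded on $L^1$ too.

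The flow $Y^N:=\dd\mathsf Rf^N$ satisfies $\partial^NY^N=d^N(\mathrm{Id}-\mathsf P)\mathsf Rf^N=\sigma^N$. Split $f^N$ at height $M$ and use $\|\dd u\|_{L^r(\mu^N)}\le2\Norm u_r$. This writes $Y^N$ as the sum of a flow of norm at most $CM$ in $L^2(\mu^N)$ and a flow of norm at most $C\|f^N\one_{\{|f^N|>M\}}\|_q$ in $L^q(\mu^N)$. Since $q<2$, \eqref{eq:degree} implies (a).
\end{proof}

\begin{remark}\label{rem:AH}
The hypotheses of \cite[Theorem~3.1]{AH} are that the $W^N$ are adjacency matrices satisfying \eqref{eq:gap}, that $w^N\to w$ and $\ell^N\to\ell$ in $L^1(\Omega)$ with $\ell^N\le1$, and that $\sigma^N=\ZN\sigma$ with $\sigma\in L^2(\I)$. Let us require only $\sigma\in L^1(\I)$. Testing \eqref{eq:gap} with a centred coordinate vector gives $\lambda/4\le d^N\le1$ for $N\ge2$. So \eqref{A1}--\eqref{A3} and the hypotheses of Proposition~\ref{prop:degree} hold, with a different $\lambda$. If $\sigma\in L^q(\I)$, then $\sigma^N\to\sigma$ in $L^q(\I)$ and \eqref{eq:degree} holds. If $\sigma\notin L^q(\I)$, then no flow in $L^q(\mu)$ has source $\sigma$, because $w\le1$. In that case $\GG\equiv\infty$ on $L^\gamma_+(\mu)$ by Lemma~\ref{lem:thomson} and \eqref{eq:holder}. In both cases, Theorem~\ref{thm:criterion} and Lemma~\ref{lem:compare} give the conclusions of \cite[Theorem~3.1]{AH}.
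\end{remark}

In the following examples the graphs are simple and connected, $w^N\to1$ in $L^1(\Omega)$, and
\[
 \ell=1,\qquad\sigma=\one_{[0,1/2)}-\one_{[1/2,1]},\qquad\sigma^N=\ZN\sigma .
\]
Since $\partial\dd\sigma=\sigma$, we have $m<\infty$.

\begin{example}[Every constant occurs]\label{ex:leaves}
Let $\gamma>1$, $\ell^N=1$ and $n=n_N=o(N)$. Take the complete graph on $\{n+1,\dots,N\}$ and join each $i\le n$ to $n+i$. By \eqref{eq:flowcost} and Lemma~\ref{lem:excess}, $m_N$ is the minimum of $\frac2q\int|J|^q\d\mu^N$ over step flows with source $\sigma^N$. Each such flow has $|J|=N$ on the $n$ pendant edges, and each edge has $\mu^N$-measure $N^{-2}$. Hence
\[
 m_N=\frac2q\,nN^{q-2}+m_N',
\]
where $m_N'$ is the minimal energy after deleting the pendant edges and moving the source at each leaf to its neighbour. The new source $\tilde\sigma^N$ is bounded by $2$ and tends to $\sigma$ in $L^1$. It is carried by the bounded flow $\frac N{N-n}\dd\tilde\sigma^N$ on the complete part. Theorem~\ref{thm:criterion} and Corollary~\ref{cor:class} give $m_N'\to m$. Therefore $\GG^N$ Mosco converges in $L^1$ to $\GG+\kappa$ with
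\[
 \kappa=\frac{\gamma+1}\gamma\lim_{N\to\infty}n_NN^{-2/(\gamma+1)},
\]
whenever this limit exists. Since $2/(\gamma+1)<1$, every $\kappa\in[0,\infty]$ is attained. If $\kappa=0$, the flows just described satisfy (a), although \eqref{eq:gap} fails as soon as $n_N\ge1$.
\end{example}

\begin{example}[The exponent $(\gamma+1)/4$]\label{ex:path}
Let $\gamma>1$, $\ell^N=1$ and $n=\lfloor N/\log N\rfloor$ with $N$ large. Attach the path $1,2,\dots,n+1$ to the complete graph on $\{n+1,\dots,N\}$. Every flow with source $\sigma^N$ has $|J|=jN$ on the edge $(j,j+1)$, $j\le n$. With $r:=2s/(\gamma+1)$ we obtain
\[
 \int(b_*^N)^s\,\d\mu^N\ge N^{-2}\sum_{j=1}^n(jN)^r\ge c\,\frac{N^{2r-1}}{(\log N)^{r+1}},
\]
which diverges for every $s>(\gamma+1)/4$. In particular $m_N\to\infty$, and for $\gamma<3$ the minimizers are unbounded in $L^1$. They nevertheless converge to $b_*$ in measure.
\end{example}

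\begin{example}[Short edges, and the case $\gamma=1$]\label{ex:matching}
Take the complete graph with $N$ even. Give length $N^{1-q}$ to the edges of the matching $\{(i,i+N/2):i\le N/2\}$, and length $1$ to all others.

If $\gamma>1$, then $a^N=N$ on the matching, so $\int a^N\d\mu^N\le1$ but \eqref{A4} fails. The optimal pressure solves $\partial^N(a^N|\dd P^N|^{p-2}\dd P^N)=\sigma$. It is $P^N=t_N\sigma/2$ with $(\frac32-\frac1N)t_N^{p-1}=1$. For the continuum problem, $g=t\,\dd\sigma/2$ with $\frac12t^{p-1}=1$. Hence $b_*^N$ converges in measure to $3^{-2/(\gamma+1)}b_*\ne b_*$.

If $\gamma=1$, all lengths equal $1$, and the test function $\sigma/2$ shows that $m_N\ge1$. By \eqref{eq:flowcost}, the kernel equal to $N$ on the matching and $0$ elsewhere has energy at most $1$, so it is a minimizer. It converges in measure to $0$, whereas $\GG[0]=\infty$.
\end{example}

\appendix
\section{Auxiliary convergence results}

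By \eqref{A1} and the Stone--Weierstrass theorem, $\mu^N\to\mu$ weakly as measures. Skorokhod's representation theorem provides $\Omega$-valued random variables $X^N\to X$ almost surely, with laws $\mu^N/\mu^N(\Omega)$ and $\mu/\mu(\Omega)$. For continuous $h$ we have $h(X^N)\to h(X)$. Together with Lusin's theorem, this shows that $f^N\to f$ in measure exactly when $f^N(X^N)\to f(X)$ in probability. By Vitali's theorem, strong convergence in $L^r$ is then convergence of these random variables in $L^r$. So Fatou's lemma, Vitali's theorem, and the rules for sums, products and continuous images hold in their usual form. In particular, strong convergence in $L^1$ implies weak convergence.

\begin{lemma}\label{lem:calc}
Let $1\le r<\infty$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2.3em]
\item Each $f\in L^r(\mu)$ is a strong $L^r$ limit of step functions. These can be taken to be kernels if $f$ is a kernel, flows if $f$ is a flow, and of the form $\dd\psi^N$ with $\psi^N\in V^N$ if $r=p$ and $f\in\mathcal E$.
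\item If $f^N\to f\in L^r(\mu)$ in measure, then there are $M_N\to\infty$ such that $\mu^N\{|f^N|>M_N\}\to0$ and $f^N\one_{\{|f^N|\le M_N\}}\to f$ strongly in $L^r$.
\item If $f^N\to f$ strongly in $L^1$, then $\Norm{f^Nw^N-fw}_\square\to0$. For flows it follows that $\partial^Nf^N\to\partial f$ in $L^1(\I)$.
\item If $f^N\to f$ weakly, $\alpha^N\to\alpha$ in measure and $|\alpha^N|\le C$, then $\int f^N\alpha^N\d\mu^N\to\int f\alpha\,\d\mu$.
\item A uniformly integrable sequence of kernels has a subsequence that converges weakly to a kernel.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Approximate $f$ in $L^r(\mu)$ by continuous functions $h$ of the same type. The operator $\ZN$ preserves each type, and $\ZN h\to h$ uniformly. A diagonal argument concludes.

(b) If $\mu\{|f|=M\}=0$, then $f^N\one_{\{|f^N|\le M\}}\to f\one_{\{|f|\le M\}}$ strongly in $L^r$, by bounded convergence. Take a diagonal sequence with $M\to\infty$. The sets $\{|f^N|>M_N\}$ have vanishing measure because $f^N(X^N)$ converges in probability.

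(c) For a polynomial $h$ we have $\Norm{h(w^N-w)}_\square\le C_h\Norm{w^N-w}_\square$. Hence
\[
 \limsup_{N\to\infty}\Norm{f^Nw^N-fw}_\square\le\lim_{N\to\infty}2\int|f^N-h|\,\d\mu^N+2\int|f-h|\,\d\mu=4\int|f-h|\,\d\mu,
\]
and polynomials are dense in $L^1(\mu)$. For the second claim, take $\psi=1$ in the definition of the cut norm.

(d) For $h\in C(\Omega)$ with $|h|\le C$ we have $\int f^Nh\,\d\mu^N\to\int fh\,\d\mu$ and
\[
 \int|f^N|\,|\alpha^N-h|\,\d\mu^N\le M\int|\alpha^N-h|\,\d\mu^N+2C\int_{\{|f^N|>M\}}|f^N|\,\d\mu^N .
\]
Let $N\to\infty$, then $h\to\alpha$ in $L^1(\mu)$, and finally $M\to\infty$.

(e) By the Dunford--Pettis theorem, a subsequence of $f^N(X^N)$ converges weakly in $L^1$ to some $\xi$. Define $f$ by $f(X)=\mathbb E[\xi\mid X]$. For $h\in C(\Omega)$, the variables $h(X^N)$ are bounded and converge almost surely, so $\mathbb E[f^N(X^N)h(X^N)]\to\mathbb E[f(X)h(X)]$. Symmetry and nonnegativity pass to weak limits.
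\end{proof}

The next statement is a simple case of Ioffe's lower semicontinuity theorem~\cite{Ioffe}, adapted to varying measures.

\begin{lemma}\label{lem:lsc}
Let $\Psi:[0,\infty)\times\R\to[0,\infty)$ be convex in its first variable $c$, with $\Psi$ and its derivative $\Psi_c$ continuous. If kernels $b^N$ converge to $b$ in the biting sense and $t^N\to t$ in measure, then
\[
 \int\Psi(b,t)\,\d\mu\le\liminf_{N\to\infty}\int\Psi(b^N,t^N)\,\d\mu^N .
\]
\end{lemma}

\begin{proof}
Let $F_N$ be the sets in the definition of biting convergence, and choose kernels $c^N\to b$ strongly in $L^1$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, compactly supported, and equal to $1$ on $[0,1]$. For $M>0$ set
\[
 \chi^N:=\chi\Big(\frac{c^N+|t^N|}M\Big),\qquad\alpha^N:=\chi^N\Psi_c(c^N,t^N),\qquad\beta^N:=\chi^N\Psi(c^N,t^N)-\alpha^Nc^N .
\]
The functions $\alpha^N$ and $\beta^N$ are uniformly bounded and converge in measure. By convexity and nonnegativity, $\Psi(b^N,t^N)\ge(\beta^N+\alpha^Nb^N)\one_{\Omega\setminus F_N}$. By Lemma~\ref{lem:calc}(d), the integral of the right-hand side tends to $\int\chi((b+|t|)/M)\Psi(b,t)\,\d\mu$. Let $M\to\infty$ and apply Fatou's lemma.
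\end{proof}

\begin{lemma}\label{lem:compare}
Let the $W^N$ be adjacency matrices with $w^N\to w$ in $L^1(\Omega)$. Then convergence in Lebesgue measure, strong convergence in $L^r(\Omega)$ and weak convergence in $L^1(\Omega)$ imply the corresponding notions of Section~\ref{sec:notation}. Conversely, let $b\in L^\gamma(\Omega)$ be a kernel, and let $b^N\to b$ strongly in $L^\gamma$ in the sense of Section~\ref{sec:notation}. Then the functions $w^Nb^N+(1-w^N)\ZN b$, which agree with $b^N$ on the edges, converge to $b$ in $L^\gamma(\Omega)$.
\end{lemma}

\begin{proof}
The measures $\mu^N$ and $\mu$ are dominated by Lebesgue measure. By Lusin's theorem, every constant sequence $f^N=f$ converges to $f$ in measure. Hence $f^N\to f$ in measure if and only if $\mu^N\{|f^N-f|>\eps\}\to0$ for all $\eps>0$. Also, uniform integrability for Lebesgue measure implies uniform integrability in our sense. This gives the first two implications. A weakly convergent sequence in $L^1(\Omega)$ is uniformly integrable, so $\iint|f^N|\,|w^N-w|\to0$, which gives the third.

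For the converse, $|b^N-b|^\gamma$ is uniformly integrable and tends to zero in measure, so $\iint|b^N-b|^\gamma w^N\to0$. Finally, $\ZN b\to b$ in $L^\gamma(\Omega)$.
\end{proof}

\end{document}
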